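# A Short Proof of the Strong Convergence of Two Inertial Projection Algorithms in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammad, Rehman, and Gaba proved that an inertial shrinking projection algorithm and an inertial CQ algorithm converge strongly to the zero of $A+B$ nearest to the starting point, provided a zero exists. Here $A$ is $\alpha$-inverse strongly monotone and $B$ is maximal monotone on a real Hilbert space. The inertial parameters are bounded, the relaxation parameters lie in a compact subset of $(0,1]$, and the step sizes lie in a compact subset of $(0,2\alpha)$. We give one short proof of both results. It rests on a single elementary lemma, proved here, and examines only one weak cluster point. The argument also covers step sizes in $(0,2\alpha]$ and, under a divergent series condition, unbounded inertia and vanishing parameters.

## 1. Introduction

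Let $Y$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given an $\alpha$-inverse strongly monotone operator $A:Y\to Y$ and a maximal monotone operator $B:Y\to2^Y$, consider the problem

$$\text{find } p\in Y \text{ such that } 0\in Ap+Bp. \tag{1}$$

Its solution set, denoted by $\Omega$, is assumed to be nonempty. The classical method for (1) iterates the forward-backward mapping

$$T_\tau=(I+\tau B)^{-1}(I-\tau A), \tag{2}$$

and in general converges only weakly.

In 1968, Haugazeau [1] obtained norm convergence in a best approximation problem by projecting the starting point, at each iteration, onto an intersection of two half-spaces:

$$\kappa_{n+1}=P_{H_n\cap Q_n}\kappa_1,\qquad Q_n=\{p\in Y:\langle p-\kappa_n,\kappa_1-\kappa_n\rangle\le0\}. \tag{3}$$

Here $H_n$ is chosen to contain the solution set. The idea was developed by Combettes [2], Solodov and Svaiter [3], Bauschke and Combettes [4], and Nakajo and Takahashi [5], and is now often called the CQ method.

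In 2008, Takahashi et al. [6] studied the shrinking projection method, which retains all earlier half-spaces $H_n$. Chancelier [7] showed that the criterion of [4] governs both methods: strong convergence holds when every weak cluster point is a solution.

In 2017, Dong et al. [8] combined (2) and (3) with an inertial term. In 2021, Hammad, Rehman, and Gaba [9, Theorems 10 and 11] proved strong convergence of shrinking and CQ algorithms with two inertial terms. Their two proofs take nine steps and draw on eight quoted lemmas. These include a comparison of residuals for different step sizes, the demiclosedness principle, and the Kadec-Klee property.

Two analyses of related inertial algorithms are also close to ours. Tan et al. [10] use the maximal monotonicity of $A+B$ and a convergence lemma of Martinez-Yanes and Xu [11]. Alves et al. [12] use the weak-strong closedness of enlargements of a maximal monotone operator and the Kadec-Klee property.

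In this paper, both theorems of [9] are proved at once and without any of those tools. The saving comes from reusing the two inequalities that make the iteration well defined and bounded.

- The estimate that gives $\Omega\subset H_n$ is written for approximate zeros of $A+B$. With the roles of its two points exchanged, it also shows that a weak cluster point $q$ is a solution.
- Being a solution, $q$ lies in every $Q_n$. The inequality defining $Q_n$ then forces the whole sequence to converge to $q$ in norm.

The individual ingredients are classical. The half-space induction and the telescoping estimate come from [1–5], and the inertial terms are handled as in [8, 9]. Lemma 2 is the usual forward-backward computation with a residual retained. Testing a weak limit against its own image is the device behind the usual Hilbert space proof of Browder's demiclosedness principle (see [13]). Our contribution is the shorter route through these ingredients, together with the weaker parameter condition that it yields (Theorem 5).

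## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

*Definition 1.* An operator $B:Y\to2^Y$ is *monotone* if $\langle b-b',x-x'\rangle\ge0$ whenever $b\in Bx$ and $b'\in Bx'$. It is *maximal monotone* if, moreover, it has no proper monotone extension. For $\alpha>0$, an operator $A:Y\to Y$ is *$\alpha$-inverse strongly monotone* if

$$\langle Ax-Ax',x-x'\rangle\ge\alpha\|Ax-Ax'\|^2\quad\text{for all }x,x'\in Y.$$

We quote three textbook facts (see [13]). The first two are needed just to state the algorithms.

- A monotone operator $B$ is maximal if and only if $(I+\tau B)^{-1}$ is a single-valued mapping defined on all of $Y$ for every $\tau>0$ (Minty's theorem).
- A nonempty closed convex set $D\subset Y$ has a unique point $P_Dx$ nearest to a given $x\in Y$.
- Every bounded sequence in $Y$ has a weakly convergent subsequence.

For $p\in D$, the function $t\mapsto\|x-P_Dx-t(p-P_Dx)\|^2$ on $[0,1]$ is smallest at $t=0$. Differentiating there gives

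$$\langle p-P_Dx,\;x-P_Dx\rangle\le0\quad\text{for all }p\in D. \tag{4}$$

From here on, $A$, $B$, and $\Omega\ne\emptyset$ are as in (1).

**Lemma 2.** *Let $0<\tau\le2\alpha$, $v\in Y$, and $y=T_\tau v$.*

*(i) The set $(A+B)y$ contains a vector of norm at most $\|v-y\|/\tau$.*

*(ii) Whenever $u\in(A+B)p$,*

$$\|y-p\|^2-\|v-p\|^2\le2\tau\langle u,p-y\rangle. \tag{5}$$

*Proof.* The mapping $F=I-\tau A$ is nonexpansive, since expanding the square gives

$$\|Fx-Fx'\|^2\le\|x-x'\|^2-\tau(2\alpha-\tau)\|Ax-Ax'\|^2.$$

By (2), $Fv-y\in\tau By$. Adding $\tau Ay$ yields $Fv-Fy\in\tau(A+B)y$, which proves (i).

In (ii) we also have $\tau u+Fp-p\in\tau Bp$. As $B$ is monotone,

$$\|y-p\|^2+\tau\langle u,y-p\rangle\le\langle Fv-Fp,y-p\rangle\le\tfrac12\|v-p\|^2+\tfrac12\|y-p\|^2,$$

which rearranges to (5). ∎

## 3. Strong Convergence Results

The two algorithms of [9] differ only in their last step, so we state them together.

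> **Algorithms 1 (shrinking projection) and 2 (CQ).** Take $\kappa_0,\kappa_1\in Y$, put $D_0=Y$, and repeat the following for $n\ge1$.
>
> *Step (1).* Set $\omega_n=\kappa_n+\alpha_n(\kappa_n-\kappa_{n-1})$ and $v_n=\kappa_n+\beta_n(\kappa_n-\kappa_{n-1})$.
>
> *Step (2).* Set $y_n=T_{\tau_n}v_n$ and $\mu_n=(1-\gamma_n)\omega_n+\gamma_ny_n$.
>
> *Step (3).* With $Q_n$ as in (3) and
> $$H_n=\{p\in Y:\|\mu_n-p\|^2\le(1-\gamma_n)\|\omega_n-p\|^2+\gamma_n\|v_n-p\|^2\}, \tag{6}$$
> set $\kappa_{n+1}=P_{D_n}\kappa_1$, where $D_n=H_n\cap D_{n-1}$ in Algorithm 1 and $D_n=H_n\cap Q_n$ in Algorithm 2.

In [9], the right side of the inequality in (6) appears in its expanded form,

$$\|\kappa_n-p\|^2-2\big((1-\gamma_n)\alpha_n+\gamma_n\beta_n\big)\langle\kappa_n-p,\kappa_{n-1}-\kappa_n\rangle+\big((1-\gamma_n)\alpha_n^2+\gamma_n\beta_n^2\big)\|\kappa_{n-1}-\kappa_n\|^2.$$

Thus $D_n$ is the set written there as $C_{n+1}$ in Algorithm 1 and as $C_n\cap Q_n$ in Algorithm 2. The next theorem contains [9, Theorems 10 and 11], which assume in addition that $\sup_n\tau_n<2\alpha$.

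**Theorem 3.** *Let $\{\alpha_n\}$ and $\{\beta_n\}$ be bounded real sequences, and suppose that*

*(a) $\gamma_n\in(0,1]$ and $\inf_n\gamma_n>0$;*

*(b) $\tau_n\in(0,2\alpha]$ and $\inf_n\tau_n>0$.*

*If $\Omega\neq\emptyset$, then each of Algorithms 1 and 2 is well defined, and its iterates $\kappa_n$ converge strongly to $P_\Omega\kappa_1$, the unique point of $\Omega$ nearest to $\kappa_1$.*

*Proof.* There are three steps, common to both algorithms.

*Step (i). The iterates exist, are bounded, and satisfy $\sum_n\|\kappa_{n+1}-\kappa_n\|^2<\infty$.*

The terms $\|p\|^2$ cancel in (6), so $H_n$ is closed and convex. It contains every $p\in\Omega$, because $\|\cdot\|^2$ is convex and (5) with $u=0$ gives $\|y_n-p\|\le\|v_n-p\|$.

Suppose that $D_{n-1}$ is a closed convex set containing $\Omega$ and that $\kappa_n=P_{D_{n-1}}\kappa_1$, as is the case for $n=1$. Then $D_{n-1}\subset Q_n$ by (4). Hence, in either algorithm, $D_n$ is closed and convex and

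$$\Omega\subset D_n\subset H_n\cap Q_n.$$

So $\kappa_{n+1}$ exists, and the induction continues.

Put $r_n=\|\kappa_n-\kappa_1\|$. The inequality defining $Q_n$ can be written as

$$\|p-\kappa_n\|^2\le\|p-\kappa_1\|^2-r_n^2, \tag{7}$$

and it holds for $p=\kappa_{n+1}$ and for all $p\in\Omega$. The first choice gives $\|\kappa_{n+1}-\kappa_n\|^2\le r_{n+1}^2-r_n^2$, and the second gives $r_n\le\operatorname{dist}(\kappa_1,\Omega)$. Thus $r_n$ is nondecreasing with a limit $r\le\operatorname{dist}(\kappa_1,\Omega)$, and the series converges by telescoping.

*Step (ii). There are vectors $u_n$ such that*

$$u_n\in(A+B)y_n,\qquad u_n\to0,\qquad y_n-\kappa_n\to0. \tag{8}$$

By Step (i) and the boundedness of $\{\alpha_n\}$ and $\{\beta_n\}$, the distances from $\kappa_n$, $\omega_n$, and $v_n$ to $\kappa_{n+1}$ tend to zero. The same holds for $\mu_n$, since $\kappa_{n+1}\in H_n$. By (a), it then holds for $y_n=\omega_n+(\mu_n-\omega_n)/\gamma_n$. In particular, $y_n-\kappa_n\to0$ and $v_n-y_n\to0$, so (b) and Lemma 2(i) provide $u_n$.

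*Step (iii). The iterates converge to $P_\Omega\kappa_1$.*

Choose a subsequence along which $\kappa_n\rightharpoonup q$, and hence $y_n\rightharpoonup q$. Put $z=T_\alpha q$. Inequality (5), with $\tau=\alpha$, $v=q$, and $(p,u)=(y_n,u_n)$, reads

$$\|z-q\|^2+2\langle z-q,q-y_n\rangle\le2\alpha\langle u_n,y_n-z\rangle.$$

Both inner products tend to zero along the subsequence. Therefore $z=q$, and $q\in\Omega$ by Lemma 2(i).

Along the same subsequence, $\|q-\kappa_1\|^2=\lim\langle\kappa_n-\kappa_1,q-\kappa_1\rangle\le r\|q-\kappa_1\|$. Since $r\le\operatorname{dist}(\kappa_1,\Omega)$, the point $q$ is a point of $\Omega$ nearest to $\kappa_1$, at distance $r$. For any such nearest point $p$, inequality (7) gives

$$\|p-\kappa_n\|^2\le r^2-r_n^2\longrightarrow0$$

along the whole sequence. So the nearest point is unique and is the strong limit of $\{\kappa_n\}$. ∎

*Remark 4.* For Algorithm 1, weak compactness is not needed. If $m>n$, then $\kappa_m\in D_n\subset Q_n$, so (7) gives $\|\kappa_m-\kappa_n\|^2\le r_m^2-r_n^2$, as in [9]. The sequence is thus Cauchy, and its limit serves as $q$.

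Step (iii) needs (8) only along a subsequence. This allows weaker assumptions on the parameters.

**Theorem 5.** *Let $\Omega\ne\emptyset$, $\alpha_n,\beta_n\in\mathbb R$, $\gamma_n\in(0,1]$, and $\tau_n\in(0,2\alpha]$. The conclusion of Theorem 3 holds if*

$$\sum_{n=1}^\infty\left(\frac{\gamma_n\tau_n}{1+|\alpha_n|+|\beta_n|}\right)^2=\infty. \tag{9}$$

*Proof.* Step (i) applies unchanged. Put

$$m_n=1+|\alpha_n|+|\beta_n|,\qquad\delta_n=\|\kappa_{n+1}-\kappa_n\|+\|\kappa_n-\kappa_{n-1}\|,\qquad\varepsilon_n=\frac{m_n\delta_n}{\gamma_n\tau_n}.$$

Since $\sum_n\delta_n^2<\infty$, condition (9) forces $\liminf_n\varepsilon_n=0$.

The closed ball with center $\kappa_{n+1}$ and radius $m_n\delta_n$ contains $\omega_n$ and $v_n$. It contains $\mu_n$ as well, because $\kappa_{n+1}\in H_n$. Hence

$$\gamma_n\|y_n-v_n\|=\|\mu_n-(1-\gamma_n)\omega_n-\gamma_nv_n\|\le2m_n\delta_n,$$

that is, $\|y_n-v_n\|\le2\tau_n\varepsilon_n$. Lemma 2(i) gives $u_n\in(A+B)y_n$ with $\|u_n\|\le2\varepsilon_n$. Also $\|v_n-\kappa_n\|\le m_n\delta_n\le\tau_n\varepsilon_n$, so $\|y_n-\kappa_n\|\le6\alpha\varepsilon_n$.

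Thus (8) holds along a subsequence. Step (iii) now applies, with its weakly convergent subsequence chosen from this one. ∎

For instance, (9) permits $\alpha_n=\beta_n=\sqrt n$ with constant $\gamma_n$ and $\tau_n$. It also permits $\tau_n=\alpha/\sqrt n$ with constant $\gamma_n$ and bounded inertial parameters.

## 4. Application to the Split Convex Feasibility Problem

Let $L:Y\to Y'$ be a nonzero bounded linear operator between real Hilbert spaces, and let $C\subset Y$ and $Q\subset Y'$ be nonempty closed convex sets. The problem of Censor and Elfving [14] asks for a point of

$$\Gamma=\{x\in C:Lx\in Q\}.$$

Theorems 12 and 13 of [9] state weak convergence for this problem. The standard reduction used there gives strong convergence and identifies the limit.

**Theorem 6.** *Suppose that $\Gamma\ne\emptyset$ and that $\alpha_n,\beta_n\in\mathbb R$, $\gamma_n\in(0,1]$, and $\tau_n\in(0,2/\|L\|^2]$ satisfy (9). Then Algorithms 1 and 2, run with*

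$$y_n=P_C\big(v_n-\tau_nL^*(I-P_Q)Lv_n\big),$$

*converge strongly to $P_\Gamma\kappa_1$.*

*Proof.* Let $B$ be the normal cone operator of $C$. Thus $Bx=\{b:\langle b,p-x\rangle\le0\text{ for all }p\in C\}$ for $x\in C$, and $Bx=\emptyset$ otherwise. It is monotone, and $(I+\tau B)^{-1}=P_C$ by (4), so it is maximal.

Put $R=(I-P_Q)L$ and $A=L^*R$. Two applications of (4) to $Q$ give

$$\langle Ax-Ap,x-p\rangle=\langle Rx-Rp,Lx-Lp\rangle\ge\|Rx-Rp\|^2\ge\|L\|^{-2}\|Ax-Ap\|^2. \tag{10}$$

Hence $A$ is $\|L\|^{-2}$-inverse strongly monotone.

If $p\in\Gamma$, then $Rp=0$, $Ap=0$, and $0\in Bp$, so $p\in\Omega$. Conversely, let $x\in\Omega$ and fix $p\in\Gamma$. Then $x\in C$ and $\langle Ax,x-p\rangle\le0$, so $Rx=0$ by (10). Therefore $\Omega=\Gamma$, and Theorem 5 applies. ∎

## 5. A Supportive Example

*Example 7.* Take $Y=\mathbb R$, $A=I$, and $B=0$, so that $\alpha=1$ and $\Omega=\{0\}$. Let $\kappa_0=\kappa_1=1$, $\alpha_n=\beta_n=0$, and $\gamma_n,\tau_n\in(0,1]$. Then $\mu_n=(1-\gamma_n\tau_n)\kappa_n$, and induction gives, for both algorithms,

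$$D_n=H_n=\big(-\infty,(1-\tfrac12\gamma_n\tau_n)\kappa_n\big],\qquad\kappa_{n+1}=\prod_{j=1}^n\big(1-\tfrac12\gamma_j\tau_j\big).$$

The iterates tend to the solution exactly when $\sum_n\gamma_n\tau_n=\infty$. So condition (9) cannot simply be deleted from Theorem 5, although it is not necessary in every instance.

## 6. Conclusion

Both strong convergence theorems of [9] follow from the forward-backward estimates of Lemma 2 and the half-space inequality (7). Inequality (5) keeps the solutions inside the sets $H_n$ and shows that one weak cluster point is a solution. Inequality (7) controls the increments and turns that cluster point into the strong limit. Even the closedness and convexity of $\Omega$ need not be established, since the existence and uniqueness of $P_\Omega\kappa_1$ come out of the proof.
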